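\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mse}{mse}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Deconvolution at the Critical Number of Masks\\ in Random Mask Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many random masks are needed to deconvolve an image to a prescribed accuracy. A scene of $L$ pixels is modulated by $K$ random sign patterns, blurred, and recorded by $N$ sensors. The blur and the sensor array are described by a known matrix, on which the only assumption is that no pixel is invisible.

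We show that one deterministic equation gives the mean squared error of least squares, and of Wiener deconvolution, at every pixel. With high probability, the error with $K$ masks lies between the values that the equation gives for $K+d$ and $K-d$ masks, up to a factor arbitrarily close to one. Here $d=O(\log^4(KL))$, independently of the optics and of the signal-to-noise ratio. For least squares the result applies as soon as $K$ exceeds by $d$ the number below which no masks, random or designed, can identify the image.

We also bound the worst-case noise amplification. For optics that form a tight frame with equal column norms, $L/N+O(\log^4L)$ masks suffice for stable deconvolution, and we find the smallest singular value of the measurement matrix asymptotically exactly. Earlier guarantees require either a logarithmic factor more than $L/N$ masks or a surplus that grows as a power of $L/N$.
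\end{abstract}

\section{Introduction}\label{sec:intro}

A random mask imager multiplies a scene of $L$ pixels by a pattern of signs, blurs the result, and records it with $N$ sensors. Repeating this with $K$ patterns gives $KN$ linear measurements. Each mask costs an exposure, so the basic design question is how many masks a given lens and sensor array need in order to reach a given accuracy.

Counting equations shows that $K\ge L/N$ is necessary. Bahmani and Romberg \cite{BR} proved that, for favorable optics, order $(L/N)\log L$ masks make least squares stable. Their simulations with $L=2048$ and $N=4$ run from $K=512$ to $K=2048$, a range that lies entirely below $(L/N)\log L\approx3900$. The conditioning changes most rapidly just above the counting bound, where the measurement matrix is nearly square.

This paper answers the design question for arbitrary optics, with a precision of polylogarithmically many masks. The main results are Theorems~\ref{thm:mse} and~\ref{thm:gap} in Section~\ref{sec:main}.

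\subsection{Contributions}
\paragraph*{The error at every pixel}
We give matching upper and lower bounds on the mean squared error at each pixel, in terms of the solution of a convex problem that involves only the optics. The blur may be spatially varying or arbitrarily ill-conditioned. The ratio $L/N$ and the signal-to-noise ratio are unrestricted.

\paragraph*{Stability at the critical number of masks}
For tight frames, we replace the logarithmic factor of \cite{BR} by an additive polylogarithmic term, with leading constant one. The smallest singular value is $(1+o(1))(\sqrt K-\sqrt{L/N})$ whenever $K-L/N$ is much larger than $\log^4(KL)$. For shift-invariant blur, random masks match the best designed masks up to a polylogarithmic surplus and a factor polynomial in $K$.

\subsection{Background and related work}
The bound of \cite{BR} follows from the matrix Chernoff inequality \cite{Tropp}. Matrices of the same form arise in masked covariance estimation \cite{CGT}. The strongest general tools that we know for this model are those of Bandeira, Boedihardjo and van Handel \cite{BBvH} and of Brailovskaya and van Handel \cite{BvH}. For a unit-norm tight frame and sign masks they locate the singular values up to an error of order $K^{1/3}$, times logarithms. This covers $K\ge(1+\varepsilon)L/N$ once $K$ is at least polylogarithmic. It gives no lower bound unless $K-L/N\gtrsim K^{5/6}$.

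With one sensor, the measurement matrix has i.i.d.\ entries up to column scaling. Its smallest singular value was found by Bai and Yin \cite{BY} at a fixed aspect ratio, and bounded by Rudelson and Vershynin \cite{RV} at all aspect ratios. The extensions in \cite{AEK,DZ,DF} assume independent entries. In our setting $KL$ signs generate $KNL$ entries, which may be strongly dependent and mostly zero. For generic masks, the rank is governed by matroid union \cite{Edmonds,NEA}, but rank carries no information about noise.

The equation that we use is the standard deterministic equivalent for a matrix with independent columns; see, e.g., \cite{WCDS}. What is new is its validity up to the threshold, uniformly over all optics. The difficulty is that the equation is unstable there. A relative perturbation of size $\varepsilon$ acts like a change of $\varepsilon K$ masks, so it is not enough to show that the resolvent solves the equation approximately.

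Instead we add the masks one at a time while lowering a regularization parameter. This idea comes from the barrier method \cite{BSS,SV} and the method of characteristics in random matrix theory \cite{vSW}. We identify $L$ weighted traces that control the drift of the resolvent and fluctuate much less than its entries. The errors of all the steps then add up to a harmonic sum. The theorem of \cite{BvH} is applied only to the last masks, after preconditioning by the resolvent of the earlier ones.

\subsection{Organization of the paper}
Section~\ref{sec:setup} describes the model and the deterministic equation. Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} discusses their limits. The theorems are proved in the appendices.

\subsection{Notation}
We write $D_x$ for the diagonal matrix built from a vector $x$, and $\diag(X)$ for the diagonal part of a matrix $X$. The standard basis vectors are $e_i$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\circ$ and $\preceq$ denote the operator or Euclidean norm, the Frobenius norm, the entrywise product and the semidefinite order. For a random scalar, vector or matrix, $\|X\|_{(p)}:=(\E\|X\|^p)^{1/p}$. The letter $C$ denotes absolute constants that may change from line to line, and $C_{\delta,\beta}$ denotes a sufficiently large constant that depends only on $\delta$ and $\beta$.

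\section{Problem Setup}\label{sec:setup}
We use the model of \cite{BR}. The blur and the sensors are described by a matrix $G\in\mathbb R^{N\times L}$ with nonzero columns $g_1,\dots,g_L$, where $L\ge2$. The masks $\phi_1,\dots,\phi_K$ are independent and uniform on $\{\pm1\}^L$. With $D_k:=D_{\phi_k}$, the measurements are
\[
y=Hx^\star+z,\qquad H=\begin{bmatrix}GD_1\\ \vdots\\ GD_K\end{bmatrix},
\]
where $z$ is white noise of unit variance. For $\lambda\ge0$, consider the estimator $\hat x=(H^\T H+\lambda I)^{-1}H^\T y$ and put
\[
\mse_i(\lambda):=\big[(H^\T H+\lambda I)^{-1}\big]_{ii}.
\]
Given the masks, this is the mean squared error at pixel $i$ in each of two settings.
\begin{enumerate}
\item \emph{Least squares:} $\lambda=0$, and the scene is arbitrary.
\item \emph{Wiener deconvolution:} $\lambda>0$, and the scene is centered, has covariance $\lambda^{-1}I$, and is independent of the noise and the masks.
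\end{enumerate}

Let $G_J$ be the submatrix formed by the columns in a set $J$. Define the \emph{critical number of masks}
\[
K_\star:=\max_{J\ne\emptyset}\frac{|J|}{\rank G_J}\ \ge\ \frac LN .
\]
Since $\rank H_J\le K\rank G_J$, no choice of fewer than $K_\star$ masks makes $H$ injective.

For a real parameter $\kappa$, which plays the role of the number of masks, consider the equations
\begin{equation}\label{eq:fixed}
\frac1{u_i}=\lambda+\kappa\gamma_i,\qquad \gamma_i=g_i^\T\big(I+GD_uG^\T\big)^{-1}g_i,\qquad 1\le i\le L .
\end{equation}
The number $\gamma_i$ is the precision with which one exposure measures pixel $i$ when the residual errors $u_j$ act as additional noise. Call $(\kappa,\lambda)$ \emph{admissible} if $\kappa,\lambda>0$, or if $\lambda=0$ and $\kappa>K_\star$.

\begin{lemma}\label{lem:exist}
For admissible $(\kappa,\lambda)$, the system \eqref{eq:fixed} has a unique positive solution $u(\kappa,\lambda)$. The vector $t=\log u$ minimizes the strictly convex function
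\[
\Psi(t)=\kappa\log\det\big(I+GD_{\exp t}G^\T\big)+\sum_i\big(\lambda e^{t_i}-t_i\big).
\]
\end{lemma}

We write $\gamma(\kappa,\lambda)$ for the corresponding vector $\gamma$.

\section{Main Results}\label{sec:main}
Throughout, $\delta\in(0,1)$ and $\beta>0$. No constant depends on $G$, $N$ or $\lambda$.

\subsection{The Error at Every Pixel}

\begin{theorem}[Mean squared error of deconvolution]\label{thm:mse}
Let $d\ge C_{\delta,\beta}\log^4(KL)$, and suppose that $(K-d,\lambda)$ is admissible. With probability at least $1-L^{-\beta}$, the matrix $H^\T H+\lambda I$ is invertible and
\[
(1-\delta)\,u_i(K+d,\lambda)\ \le\ \mse_i(\lambda)\ \le\ (1+\delta)\,u_i(K-d,\lambda)\qquad\text{for all }i .
\]
\end{theorem}

\begin{remark}
A surplus of order $\log L$ is unavoidable. Suppose that each sensor adds up its own pair of pixels. Then $K_\star=2$, but $H$ is injective only with probability $(1-2^{1-K})^{L/2}$.
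\end{remark}

\begin{remark}
Symmetry simplifies \eqref{eq:fixed}. Call $G$ a \emph{unit-norm tight frame} if $\|g_i\|=1$ and $GG^\T=(L/N)I$. In this case $u_i(\kappa,0)=1/(\kappa-L/N)$. If $G$ is circulant with singular values $s_1,\dots,s_L$, then all $u_i$ equal the solution $u$ of
\[
\lambda u+\frac\kappa L\sum_{j}\frac{us_j^2}{1+us_j^2}=1 .
\]
\end{remark}

\begin{remark}
The theorem also bears on photon noise, a question raised in \cite{BR}. Let $G$ and $x^\star$ be nonnegative, with $Gx^\star$ positive. Realize each mask by the two on/off patterns $(1\pm\phi_k)/2$ and subtract the Poisson counts. The differences are independent, with means $GD_kx^\star$ and variances $Gx^\star$, whatever the mask. Applied to $D_{Gx^\star}^{-1/2}G$, Theorem~\ref{thm:mse} gives the error of least squares weighted by these variances.
\end{remark}

\subsection{Worst-Case Stability}
The mean squared error describes random noise. Arbitrary perturbations are controlled by the next theorem.

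\begin{theorem}[Lower bound on the Gram matrix]\label{thm:gap}
Let $(\kappa,\lambda)$ be admissible, and suppose that $K\ge\kappa+C_{\delta,\beta}\log^4(KL)$. With probability at least $1-L^{-\beta}$,
\[
H^\T H+\lambda I\ \succeq\ (1-\delta)(K-\kappa)\,D_{\gamma(\kappa,\lambda)} .
\]
For $\lambda=0$, the right-hand side equals $(1-\delta)(K/\kappa-1)D_{u(\kappa,0)}^{-1}$.
\end{theorem}

To compare with \cite{BR}, let $\theta_i:=\|g_i\|$, with extreme values $\theta_{\min}$ and $\theta_{\max}$, and let $\varrho:=\|GD_\theta^{-1}\|$. Then $\varrho\le\|G\|/\theta_{\min}$, and $\varrho^2=L/N$ for a unit-norm tight frame. Theorem~1 of \cite{BR} requires $K\gtrsim(\|G\|/\theta_{\min})^2\log L$.

\begin{corollary}[Conditioning of least squares]\label{cor:cond}
If $K\ge\varrho^2+C_{\delta,\beta}\log^4(KL)$, then with probability at least $1-2L^{-\beta}$,
\begin{equation}\label{eq:edges}
(1-\delta)(\sqrt K-\varrho)^2D_\theta^2\ \preceq\ H^\T H\ \preceq\ (1+\delta)(\sqrt K+\varrho)^2D_\theta^2 .
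\end{equation}
In particular,
\[
\mathrm{cond}(H^\T H)\le\frac{1+\delta}{1-\delta}\left(\frac{\sqrt K+\varrho}{\sqrt K-\varrho}\right)^2\frac{\theta_{\max}^2}{\theta_{\min}^2}.
\]
\end{corollary}
\begin{proof}
Column scaling commutes with the masks, so assume that all $\theta_i=1$. Then $|J|=\|G_J\|_F^2\le\varrho^2\rank G_J$, so $K_\star\le\varrho^2$. Take $\kappa=\varrho\sqrt K$. It satisfies $\kappa>\varrho^2$ and $K-\kappa\ge(K-\varrho^2)/2$.

Let $s=\max_iu_i(\kappa,0)$. Equation \eqref{eq:fixed} gives $1/s\ge\kappa/(1+s\varrho^2)$, that is, $s\le1/(\kappa-\varrho^2)$. Since $(K/\kappa-1)(\kappa-\varrho^2)=(\sqrt K-\varrho)^2$, Theorem~\ref{thm:gap} gives the lower bound. The upper bound is a known consequence of \cite{BvH}, recalled at the end of Appendix~\ref{app:gap}.
\end{proof}

The lower bound in \eqref{eq:edges} is attained by every unit-norm tight frame.

\begin{theorem}[Sharpness]\label{thm:sharp}
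Consider any sequence of unit-norm tight frames and mask counts with $L\to\infty$ and $(K-L/N)/\log^4(KL)\to\infty$. Then, in probability,
\[
\frac{\lambda_{\min}(H^\T H)}{(\sqrt K-\sqrt{L/N})^2}\to1
\qquad\text{and}\qquad
\max_i\big|(K-L/N)\mse_i(0)-1\big|\to0 .
\]
\end{theorem}

Pixel binning, ideal low-pass filtering and all other such optics therefore amplify noise in the same way, even when $KN/L\to1$. For a blur whose spectrum decays, the number of masks determines which part of the spectrum matters.

\begin{corollary}[Random versus designed masks]\label{cor:design}
Let $G$ be an $L\times L$ circulant matrix with singular values $s_1\ge\dots\ge s_L$. Let $K_0$ be a positive integer and $n=\lceil L/K_0\rceil$.
\begin{enumerate}
\item Any $K_0$ masks with entries in $[-1,1]$ give $\lambda_{\min}(H^\T H)\le K_0s_n^2$.
\item If $K\ge K_0+C_{\delta,\beta}\log^4(KL)$, then with probability at least $1-2L^{-\beta}$, $K$ random masks give $\lambda_{\min}(H^\T H)\ge(1-\delta)(\sqrt{K/K_0}-1)^2s_n^2$.
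\end{enumerate}
\end{corollary}
\begin{proof}
Since $K_0(n-1)<L$, there is a unit vector $x$ such that every $D_kx$ is orthogonal to the first $n-1$ right singular vectors of $G$. This proves the first claim.

For the second, let $\Pi$ be the spectral projection of $G^\T G$ onto $[s_n^2,\infty)$, so that $G^\T G\succeq s_n^2\Pi$. The matrix $\Pi$ is circulant and has rank at least $n$. Its columns therefore have a common norm $\theta\ge K_0^{-1/2}$. Apply Corollary~\ref{cor:cond} to $\Pi$, for which $\varrho=1/\theta$.
\end{proof}

\section{Conclusion}\label{sec:conc}
For any blur and any sensor array, the accuracy of linear deconvolution from random masks can be read from \eqref{eq:fixed}, with an uncertainty of $O(\log^4(KL))$ masks. For least squares this remains true down to the critical number $K_\star$, up to the same uncertainty.

Several questions remain. We have not optimized the constants, and the smallest sufficient surplus lies between the first and the fourth power of the logarithm. When $\|G\|^2/\theta_{\min}^2$ is below $\log^3L$, the condition of \cite{BR} asks for fewer masks than ours. Theorem~\ref{thm:mse} is two-sided for all optics, but we have shown the bound on the smallest eigenvalue to be asymptotically exact only for tight frames. Our method relies on the resolvent, and it does not give the corresponding threshold for $\ell_1$-minimization.

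\appendices
\section{Proof of Lemma~\ref{lem:exist} and Normalization}\label{app:norm}
The convexity argument follows that of Barthe \cite{Barthe}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:exist}]
With $u=\exp t$ we have $\partial_i\Psi=u_i(\kappa\gamma_i+\lambda)-1$, so the positive solutions of \eqref{eq:fixed} are the critical points of $\Psi$. Expanding in principal minors gives
\[
\det\big(I+GD_{\exp t}G^\T\big)=\sum_J\det(G_J^\T G_J)\exp\Big(\sum_{i\in J}t_i\Big).
\]
The logarithm of this sum is convex. It is strictly convex because the empty set and all singletons have positive coefficients.

It remains to show that $\Psi(t)\to\infty$ as $\|t\|\to\infty$. This is clear if $\lambda>0$. Let $\lambda=0$. Among the indices with $t_i>0$, select a set $J$ of independent columns greedily, in decreasing order of $t_i$. Then
\[
\sum_{i\in J}t_i=\int_0^\infty\rank G_{\{i:\,t_i>s\}}\,ds\ \ge\ \frac1{K_\star}\sum_i(t_i)_+ .
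\]
Up to an additive constant independent of $t$, it follows that $\Psi(t)\ge(\kappa/K_\star-1)\sum_i(t_i)_++\sum_i(-t_i)_+$.
\end{IEEEproof}

Both $H^\T H$ and \eqref{eq:fixed} depend on $G$ only through $G^\T G$. In Appendices~\ref{app:norm}--\ref{app:main} we therefore replace $G$ by $(G^\T G)^{1/2}$ and assume that $N=L$. Fix an admissible $(\kappa,\lambda)$, with solution $u,\gamma$, and define
\[
\Gamma:=(I+GD_uG^\T)^{-1},\qquad F:=\Gamma^{1/2}GD_\gamma^{-1/2},\qquad A:=F^\T F,\qquad \ell_i:=u_i\gamma_i .
\]
The columns $f_i$ of $F$ are unit vectors, and
\begin{equation}\label{eq:partition}
\Gamma+FD_\ell F^\T=I .
\end{equation}
Let $\Delta_i$ be the diagonal matrix with entries $A_{i1}^2,\dots,A_{iL}^2$. Then
\begin{equation}\label{eq:Delta}
0\preceq\Delta_i\preceq I,\qquad \tr(\Delta_iD_\ell)=f_i^\T FD_\ell F^\T f_i\le1 .
\end{equation}
Finally, let
\[
S_k:=\lambda D_\gamma^{-1}+\sum_{j=1}^kD_jF^\T\Gamma^{-1}FD_j .
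\]
The definitions and \eqref{eq:fixed} give
\begin{equation}\label{eq:ends}
S_K=D_\gamma^{-1/2}(H^\T H+\lambda I)D_\gamma^{-1/2},\qquad (S_0+\kappa I)^{-1}=D_\ell .
\end{equation}

\section{Adding the Masks One at a Time}\label{app:flow}
For integers $0\le k<\kappa$, put $w_k:=\kappa-k$ and $U_k:=(S_k+w_kI)^{-1}$. Thus $U_0=D_\ell$, and each step trades one unit of regularization for one mask. The next proposition says that the diagonal of $U_k$ hardly moves until the regularization is almost used up.

\begin{proposition}\label{prop:flow}
There are absolute constants $C_1,C_3$ with the following property. Let $p\ge\max\{2,\log 2L,\log\kappa\}$, and let $n\ge0$ be an integer with $w_n\ge C_3p^4$. With probability at least $1-5Lne^{-p}$,
\[
\max_i\big|(U_n)_{ii}/\ell_i-1\big|\le C_1p/\sqrt{w_n}.
\]
\end{proposition}

We use four standard inequalities. In them $p$ is as above, $\phi$ and $\phi'$ are independent vectors of independent uniform signs, and $Y_j,Y_{ij}$ are fixed $L\times L$ matrices.
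\begin{itemize}
\item \emph{Khintchine inequalities} \cite{Tropp,FR}:
\[
\Big\|\sum_j\phi(j)Y_j\Big\|_{(p)}\le C\sqrt p\,\max\Big\{\Big\|\sum_jY_jY_j^\T\Big\|,\Big\|\sum_jY_j^\T Y_j\Big\|\Big\}^{1/2}.
\]
In particular, for vectors $y_j\in\mathbb R^L$ the bound is $C\sqrt p\,(\sum_j\|y_j\|^2)^{1/2}$.
\item \emph{Decoupling} \cite[Theorem 8.11]{FR}: $\|\sum_{i\ne j}\phi(i)\phi(j)Y_{ij}\|_{(p)}\le4\|\sum_{i,j}\phi(i)\phi'(j)Y_{ij}\|_{(p)}$.
\item \emph{Hypercontractivity} \cite[Theorem 9.21]{OD}: a polynomial $\xi$ of degree at most four in $\phi$ satisfies $\|\xi\|_{(p)}\le p^2\|\xi\|_{(2)}$.
\item \emph{Rosenthal--Burkholder inequality} \cite[Theorem 4.1]{Pinelis}: martingale differences $\xi_j$ with conditional variances $v_j$ satisfy
\[
\Big\|\sum_j\xi_j\Big\|_{(p)}\le C\sqrt p\,\Big\|\Big(\sum_jv_j\Big)^{1/2}\Big\|_{(p)}+Cp\,\Big\|\max_j|\xi_j|\Big\|_{(p)}.
\]
\end{itemize}

The next two lemmas concern a single mask $D=D_\phi$ and fixed matrices $V,B$. Write $Z:=DAD$, so that $\E Z=I$.

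\begin{lemma}\label{lem:off}
Let $w\ge1$ and $0\preceq V\preceq w^{-1}I$, with $V_{ii}\le2\ell_i$ for all $i$. Then
\[
\big\|F\big(DVD-\diag(V)\big)F^\T\big\|_{(p)}\le Cp/\sqrt w .
\]
\end{lemma}
\begin{IEEEproof}
By decoupling, it suffices to bound $\sum_j\phi'(j)y_jf_j^\T$, where $y_j=FDVe_j$. Condition on $\phi$. The two matrices in the Khintchine inequality are $\sum_jy_jy_j^\T$ and $\sum_j\|y_j\|^2f_jf_j^\T$. The first has norm $\|FDV\|^2$. By \eqref{eq:partition}, the second has norm at most $\max_j\|y_j\|^2/\ell_j$.

Note that $(V^2)_{jj}\le2\ell_j/w$. For the series $FDV=\sum_i\phi(i)f_ie_i^\T V$, the two matrices are $F\diag(V^2)F^\T$ and $V^2$. Both have norm at most $2/w$, so $\|FDV\|_{(p)}\le C\sqrt{p/w}$. Likewise, $y_j=\sum_i\phi(i)V_{ij}f_i$ satisfies $\|y_j\|_{(p)}\le C\sqrt{p\ell_j/w}$. Taking the maximum over $j$ costs a factor $L^{1/p}\le e$. Multiplying by the factor $C\sqrt p$ from the conditional step proves the lemma.
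\end{IEEEproof}

\begin{lemma}\label{lem:mom}
Let $B\succeq0$ and $0\preceq V\preceq I$, with $\tr(\Delta_iV)\le2$ for all $i$. Then
\begin{equation}\label{eq:mean}
\big\|\E\,Z(V-D_\ell)Z\big\|\le\max_i\big|\tr\Delta_i(V-D_\ell)\big|+2\|V\| .
\end{equation}
Moreover, each of $\tr(BZ)$, $\tr(BZD_\ell Z)$ and $\tr(BZVZ)$ has standard deviation at most $C(\|B\|_F+\|V\|^{1/2}\tr B)$.
\end{lemma}
\begin{IEEEproof}
For a symmetric matrix $M$, the fourth moments of the signs give
\[
\E\,ZMZ=\sum_i\tr(\Delta_iM)\,e_ie_i^\T+M+A\circ A\circ M-2\diag(M).
\]
The last three terms cancel when $M$ is diagonal. Since $A\succeq0$ has unit diagonal, the Schur product theorem shows that $A\circ V$ and $A\circ A\circ V$ lie between $0$ and $\|V\|I$. This proves \eqref{eq:mean}.

For any matrix $M$, the form $q_M:=\sum_{i\ne j}M_{ij}\phi(i)\phi(j)$ has $\|q_M\|_{(2)}\le\sqrt2\|M\|_F$. After centering, $\tr(BZ)$ and $\tr(BZD_\ell Z)$ are such forms, with $M=B\circ A$ and $M=B\circ(AD_\ell A)$. The entries of $A$ and $AD_\ell A$ are at most one in absolute value, by \eqref{eq:Delta}. This settles the first two cases.

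For the third, write
\[
\tr(BZVZ)=\sum_{i,j,r,s}t_{ijrs}\,\phi(i)\phi(j)\phi(r)\phi(s),\qquad t_{ijrs}=B_{si}A_{ij}V_{jr}A_{rs}.
\]
The sum over four distinct indices has second moment at most
\[
24\sum t_{ijrs}^2\le24\sum_{s,i}B_{si}^2\tr(\Delta_iV^2)\le48\|B\|_F^2 .
\]
For each of the six pairs and four triples of index positions, form a matrix from $t$ by setting those indices equal, and summing over their common value in the case of a pair. The part of degree two is the sum of the six forms $q_M$ from the pairs, minus twice the sum of the four forms from the triples. Indeed, a term with exactly three equal indices is counted by three pairs. Up to transposition, the matrices are
\[
\begin{array}{ll}
j=r: & B\circ(A\diag(V)A),\\
i=j\ \text{ or }\ r=s: & (BV)\circ A,\\
i=r\ \text{ or }\ j=s: & (A\circ B)(A\circ V),\\
i=j=r\ \text{ or }\ j=r=s: & (A\circ B)\diag(V),\\
i=j=s\ \text{ or }\ i=r=s: & \diag(B)(A\circ V),\\
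i=s: & V\circ W,\quad\text{where }W:=A\diag(B)A .
\end{array}
\]
The matrix $A\diag(V)A$ is positive semidefinite with diagonal entries $\tr(\Delta_iV)\le2$. Hence the first line has Frobenius norm at most $2\|B\|_F$. The next four have Frobenius norm at most $\|B\|_F$. For the last, $W_{jr}^2\le W_{jj}W_{rr}\le W_{jj}\tr B$, so
\[
\|V\circ W\|_F^2\le\tr B\sum_jW_{jj}(V^2)_{jj}\le\|V\|\tr B\sum_iB_{ii}\tr(\Delta_iV)\le2\|V\|(\tr B)^2 .
\]
Adding these bounds completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:flow}]
We choose a large $C_1$, then $C_2\ge C_1^2$, and then $C_3\ge C_2^2$. The constants denoted by $C$ do not depend on these three. Define
\[
a_k:=\max_i\big|\tr\Delta_i(U_k-D_\ell)\big|,\qquad b_k:=\max_i\big|(U_k)_{ii}/\ell_i-1\big| .
\]
Let $\mathcal E_k$ be the event that
\[
a_j\le C_2p^3/w_j\quad\text{and}\quad b_j\le C_1p/\sqrt{w_j}\qquad\text{for all }j\le k .
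\]
It depends only on the first $k$ masks. The event $\mathcal E_0$ always holds, because $a_0=b_0=0$.

\emph{Step 1: the effect of one mask.}
Fix $1\le k\le n$, condition on the first $k-1$ masks, and suppose that $\mathcal E_{k-1}$ holds. Write $w=w_k$, $D=D_k$, $Z=DAD$ and $V=(S_{k-1}+wI)^{-1}$. Then
\[
\|V\|\le1/w,\qquad U_{k-1}\preceq V\preceq(1+1/w)U_{k-1},\qquad V-U_{k-1}=V(I-U_{k-1})V .
\]
For large $C_3$, these facts and \eqref{eq:Delta} give
\begin{equation}\label{eq:V}
\begin{gathered}
\tr(\Delta_iV)\le1+2C_2p^3/w\le2,\qquad |\tr\Delta_i(V-D_\ell)|\le a_{k-1}+2/w,\\
|V_{ii}/\ell_i-1|\le b_{k-1}+2/w\le1 .
\end{gathered}
\end{equation}
By the Woodbury identity and \eqref{eq:partition},
\[
U_k=V-VDF^\T(I+E)^{-1}FDV,\qquad E:=FD(V-D_\ell)DF^\T .
\]
The diagonal part of $V-D_\ell$ contributes at most $b_{k-1}+2/w$ to $\|E\|$, again by \eqref{eq:partition}. Lemma~\ref{lem:off} controls the rest. For large $C_1$, Markov's inequality shows that, with conditional probability at least $1-e^{-p}$,
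\begin{equation}\label{eq:E}
\|E\|\le2C_1p/\sqrt w\le1/2 .
\end{equation}
Put $\chi_k:=8C_1^2p^2/w_k\le1/2$. Under \eqref{eq:E}, we have $I-E\preceq(I+E)^{-1}\preceq(1+\chi_k)I-E$. For any $\Delta\succeq0$ and $B:=V\Delta V$, it follows that
\begin{equation}\label{eq:sandwich}
\xi_k(\chi_k)\le\tr\Delta(U_k-U_{k-1})\le\xi_k(0),
\end{equation}
where
\[
\xi_k(\chi):=\tr B\big[I-(1+\chi)Z-U_{k-1}+Z(V-D_\ell)Z\big].
\]
This is a polynomial of degree at most four in $\phi_k$.

\emph{Step 2: drift and fluctuations.}
We use $2L$ test matrices: $\Delta=\Delta_i$, for which we set $\alpha=3/2$, and $\Delta=e_ie_i^\T/\ell_i$, for which we set $\alpha=1$. In both cases,
\[
\tr B\le\tr(\Delta V)/w\le2/w,\qquad \|B\|_F\le2w^{-\alpha}.
\]
For $\Delta_i$, the second bound uses $\|B\|_F^2\le\|B\|\tr B$ and $\|B\|\le w^{-2}$. Let $\E_{k-1}$ denote expectation over $\phi_k$. For $\chi\in\{0,\chi_k\}$, Lemma~\ref{lem:mom} and \eqref{eq:V} give
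\begin{equation}\label{eq:drift}
|\E_{k-1}\xi_k(\chi)|\le\frac{\tr(\Delta V)}{w_k}\Big(a_{k-1}+\chi_k+\frac5{w_k}\Big)\le\frac{\tr(\Delta V)}{w_k}\,(a_{k-1}+2\chi_k).
\end{equation}
They also show that the conditional standard deviation of $\xi_k(\chi)$ is at most $Cw_k^{-\alpha}$.

For each test matrix and each side of \eqref{eq:sandwich}, form the martingale
\[
M_k:=\sum_{j=1}^k\mathbf 1_{\mathcal E_{j-1}}\big(\xi_j-\E_{j-1}\xi_j\big).
\]
We have $\sum_{j\le k}w_j^{-s}\le2w_k^{1-s}$ for $s\ge2$, and $k^{1/p}\le e$. Hypercontractivity and the Rosenthal--Burkholder inequality therefore give
\[
\|M_k\|_{(p)}\le C\sqrt p\,w_k^{1/2-\alpha}+Cp^3w_k^{-\alpha}\le Cp\,w_k^{1/2-\alpha},
\]
where the last step uses $w_k\ge p^4$. By Markov's inequality and a union bound, the following holds with probability at least $1-5Lne^{-p}$. For every $k\le n$, all $4L$ martingales satisfy $|M_k|\le Cp\,w_k^{1/2-\alpha}$, and \eqref{eq:E} holds at step $k$ if $\mathcal E_{k-1}$ does. We work on this event.

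\emph{Step 3: closing the induction.}
Assume $\mathcal E_{k-1}$, and let $j\le k$. For $\Delta=\Delta_i$, the first bound in \eqref{eq:V} shows that the drift \eqref{eq:drift} at step $j$ is at most
\[
\frac{a_{j-1}}{w_j}+\frac{2C_2^2p^6}{w_j^3}+\frac{4\chi_j}{w_j}\ \le\ \frac{a_{j-1}}{w_j}+\frac{34C_1^2p^2}{w_j^2}.
\]
It is essential that $a_{j-1}/w_j$ appears with coefficient one. Let $r_j$ be the sum of the right-hand sides over the first $j$ steps, with $r_0=0$. Summing \eqref{eq:sandwich} gives $a_j\le r_j+Cp/w_j$. Since $w_j+1=w_{j-1}$,
\[
w_jr_j=w_jr_{j-1}+a_{j-1}+\frac{34C_1^2p^2}{w_j}\ \le\ w_{j-1}r_{j-1}+\frac{CC_1^2p^2}{w_j}.
\]
Now $\sum_{j\le k}1/w_j\le\log\kappa\le p$. Hence $a_k\le CC_1^2p^3/w_k$, which is at most $C_2p^3/w_k$ for large $C_2$.

For $\Delta=e_ie_i^\T/\ell_i$, the drift at step $j$ is at most $CC_2p^3/w_j^2$. Summing \eqref{eq:sandwich} gives
\[
b_k\le\frac{Cp}{\sqrt{w_k}}+\frac{CC_2p^3}{w_k}\le\frac{2Cp}{\sqrt{w_k}},
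\]
because $w_k\ge C_2^2p^4$. This is at most $C_1p/\sqrt{w_k}$ for large $C_1$. Thus $\mathcal E_k$ holds, and by induction so does $\mathcal E_n$.
\end{IEEEproof}

\section{Removing the Regularization}\label{app:gap}
Let $c_a$ be the creation operators on a full Fock space. They satisfy $c_a^*c_b=\mathbf 1_{a=b}I$, and the operators $c_a+c_a^*$ form a free semicircular family. To a matrix $X=X_0+\sum_a\varepsilon_aX_a$, with independent uniform signs $\varepsilon_a$, associate the operator
\[
X_{\rm free}:=X_0\otimes I+\sum_aX_a\otimes(c_a+c_a^*).
\]
We suppress tensor products with the identity. The following is a special case of the sharp matrix concentration theorem in \cite[Section 2.3]{BvH}, which builds on \cite{BBvH}. The parameters $\sigma_*$ and $R$ of that theorem are at most $v$ here.

\begin{theorem}[Brailovskaya and van Handel]\label{thm:BvH}
Let $X_0$ and the $X_a$ be real symmetric $n\times n$ matrices. Put $\sigma:=\|\sum_aX_a^2\|^{1/2}$ and $v:=\sup_{\|z\|=1}\|\sum_az_aX_a\|_F$, where the sums exclude $X_0$. Let $p\ge\max\{1,\log n\}$. With probability at least $1-2ne^{-p}$, every eigenvalue of $X$ is within
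\[
C\big(v^{1/2}\sigma^{1/2}p^{3/4}+v^{1/3}\sigma^{2/3}p^{2/3}+vp\big)
\]
of the spectrum of $X_{\rm free}$.
\end{theorem}

In the next proposition, the required number $m$ of new masks does not depend on $\kappa$.

\begin{proposition}\label{prop:gap}
Let $0<\eta\le1/2$, $p\ge\log((m+2)L)$ and $m\ge C\eta^{-15}p^4$. Let $U\succ0$ be a fixed matrix with $\|U\|\le1/(\eta m)$ and $U_{ii}\le(1+\eta)\ell_i$ for all $i$. With probability at least $1-2(m+2)Le^{-p}$,
\[
U^{-1}+\sum_{k=1}^mD_kF^\T\Gamma^{-1}FD_k\ \succeq\ (1-3\eta)mI .
\]
\end{proposition}
\begin{IEEEproof}
Put $Q:=\Gamma+\eta I$ and $m':=m(1-\eta)/(1+2\eta)\ge(1-3\eta)m$. Define the $mL\times L$ matrices
\[
Y_{ki}:=(e_k\otimes Q^{-1/2}f_i)\,e_i^\T U^{1/2},\qquad Y:=\sum_{k,i}\phi_k(i)Y_{ki}.
\]
Then $Y^\T Y=U^{1/2}(\sum_kD_kF^\T Q^{-1}FD_k)U^{1/2}$. Since $Q^{-1}\preceq\Gamma^{-1}$, it suffices to prove that
\begin{equation}\label{eq:goal}
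I+Y^\T Y\succeq m'U .
\end{equation}

We first treat the free model, using the usual splitting into creation and annihilation parts (cf.\ \cite{Lehner}). Write $Y_{\rm free}=Y_++Y_-$, where $Y_+=\sum Y_{ki}\otimes c_{ki}$ and $Y_-=\sum Y_{ki}\otimes c_{ki}^*$. With $W:=I_m\otimes Q^{1/2}$,
\[
(WY_+)^*(WY_+)=mU,\qquad (WY_-)(WY_-)^*=I_m\otimes F\diag(U)F^\T .
\]
By \eqref{eq:partition}, the row operator $[\,W,\ -WY_-\,]$ has squared norm $\|Q+F\diag(U)F^\T\|\le1+2\eta$. It maps $(Y_{\rm free}z,\,z)$ to $WY_+z$. Therefore $I+Y_{\rm free}^*Y_{\rm free}\succeq mU/(1+2\eta)$. The left-hand side also dominates $I$, and a convex combination of the two bounds gives
\begin{equation}\label{eq:free}
I+Y_{\rm free}^*Y_{\rm free}\succeq m'U+\eta I .
\end{equation}

To transfer this to $Y$, let $t:=1/\eta$ and $P:=((1+t)I-m'U)^{1/2}$. The bound on $\|U\|$ gives $P\succeq I$. Set
\[
\widetilde Y:=\begin{bmatrix}Y\\ P\end{bmatrix},\qquad X:=\begin{bmatrix}0&\widetilde Y\\ \widetilde Y^\T&0\end{bmatrix}.
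\]
The matrix $X$ has size $(m+2)L$. By \eqref{eq:free}, $\widetilde Y_{\rm free}^*\widetilde Y_{\rm free}\succeq(t+\eta)I$. Hence every nonzero point in the spectrum of $X_{\rm free}$ has absolute value at least $\sqrt{t+\eta}$.

The matrices $(e_k\otimes f_i)e_i^\T$ are orthonormal for the Frobenius inner product, and $\|Q^{-1}\|\le1/\eta$. The parameters of $X$ thus satisfy
\[
\sigma^2\le\frac{\max\{m\|U\|,\,1+\eta\}}{\eta}\le\frac1{\eta^2},\qquad v^2\le\frac{2\|U\|}\eta\le\frac2{\eta^2m}.
\]
The error in Theorem~\ref{thm:BvH} is then at most $C\eta^{-1}(p^4/m)^{1/6}$. By the assumption on $m$, this is at most $\eta^{3/2}/3$, which is smaller than both $1$ and $\sqrt{t+\eta}-\sqrt t$.

The smallest singular value of $\widetilde Y$ is an eigenvalue of $X$. It is at least $1$, because $P\succeq I$, so it is not within the error of zero. On the event of Theorem~\ref{thm:BvH} it is therefore at least $\sqrt t$. The resulting inequality $\widetilde Y^\T\widetilde Y\succeq tI$ is \eqref{eq:goal}.
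\end{IEEEproof}

For the upper bound in \eqref{eq:edges}, assume that all $\theta_i=1$ and write $H=\sum_{k,i}\phi_k(i)(e_k\otimes g_i)e_i^\T$. The creation and annihilation parts of $H_{\rm free}$ have norms $\sqrt K$ and $\varrho$. The symmetric dilation of $H$ has $\sigma=\sqrt K$ and $v=\sqrt2$. Theorem~\ref{thm:BvH} with $p=(\beta+5)\log(KL)$ gives $\|H\|\le\sqrt K+\varrho+C\sqrt K(p^4/K)^{1/6}$ with probability at least $1-L^{-\beta}$, as required.

\section{Proofs of Theorems~\ref{thm:mse} and~\ref{thm:gap}}\label{app:main}
Take $p=(\beta+5)\log(KL)$ and $\eta=\delta/12$. We apply Proposition~\ref{prop:flow} at most twice and Proposition~\ref{prop:gap} once, always with $n,m\le K$ and $\kappa\le2K$. The conditions on $p$ are then met, and the total failure probability is at most $16KLe^{-p}\le L^{-\beta}$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
Let $d:=K-\kappa$, and define
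\[
n:=\max\{0,\lfloor\kappa-2\eta d\rfloor\},\qquad w:=\max\{\kappa-n,\,2\eta d\},\qquad m:=K-n .
\]
For large $C_{\delta,\beta}$ we have $2\eta d\le w\le3\eta d$ and $d\le m\le d+w\le2d$. The matrix $U:=(S_n+wI)^{-1}$ therefore satisfies $\|U\|\le1/w\le1/(\eta m)$. We claim that also
\begin{equation}\label{eq:diag}
U_{ii}\le(1+\eta)\ell_i\qquad\text{for all }i .
\end{equation}
If $n=0$, then $w\ge\kappa$ and this follows from \eqref{eq:ends}. If $n\ge1$, then $w=w_n$, and \eqref{eq:diag} holds on the event of Proposition~\ref{prop:flow}.

Condition on the first $n$ masks and apply Proposition~\ref{prop:gap} to the remaining $m$. This gives $S_K+wI\succeq(1-3\eta)mI$, and hence
\begin{equation}\label{eq:SK}
S_K\succeq(1-6\eta)\,d\,I .
\end{equation}
By \eqref{eq:ends}, the theorem follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mse}]
For any admissible $\kappa$, \eqref{eq:ends} and $\ell_i=u_i\gamma_i$ give
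\[
\mse_i(\lambda)/u_i(\kappa,\lambda)=(S_K^{-1})_{ii}/\ell_i .
\]
For the upper bound, take $\kappa=K-d$ in the preceding proof. By \eqref{eq:SK}, $S_K$ is invertible and
\[
U^{-1}\preceq S_K+3\eta dI\preceq\frac{1-3\eta}{1-6\eta}\,S_K .
\]
Together with \eqref{eq:diag}, this gives $(S_K^{-1})_{ii}\le\ell_i/(1-6\eta)\le(1+\delta)\ell_i$.

For the lower bound, use the normalization for $\kappa=K+d$, and apply Proposition~\ref{prop:flow} with $n=K$ and $w_n=d$. Since $S_K^{-1}\succeq U_K$, we obtain $(S_K^{-1})_{ii}\ge(1-C_1p/\sqrt d)\ell_i\ge(1-\delta)\ell_i$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:sharp}}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
Put $h:=K-\varrho^2$ and $\tau:=\varrho^2/K$, where $\varrho^2=L/N$. For a unit-norm tight frame, \eqref{eq:fixed} reduces to the scalar equation $1/u=\lambda+\kappa/(1+\varrho^2u)$. With $\kappa=K\pm d$, $\lambda=sh^2/K$ and $f=hu$, it reads
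\begin{equation}\label{eq:scalar}
1-(1\pm d/h)f=sf\,(1-\tau+\tau f).
\end{equation}
Choose $d$ with $d/h\to0$ and $d/\log^4(KL)\to\infty$. Theorem~\ref{thm:mse} with $s=0$ gives the second assertion. Corollary~\ref{cor:cond} gives the lower bound in the first.

Suppose that the upper bound fails. Then there are $\varepsilon>0$ and a subsequence along which, with probability at least $\varepsilon$,
\begin{equation}\label{eq:bad}
\lambda_{\min}(H^\T H)\ge(1+\varepsilon)(\sqrt K-\varrho)^2=\frac{(1+\varepsilon)h^2}{K(1+\sqrt\tau)^2}.
\end{equation}
We may assume that $\tau\to\tau_0\in[0,1]$. Since $\lambda_{\min}(H^\T H)\le(H^\T H)_{11}=K$, we must have $\tau_0>0$. Define
\[
\hat f(s):=\frac hL\tr\Big(H^\T H+\frac{sh^2}K\,I\Big)^{-1}.
\]
By Theorem~\ref{thm:mse} and \eqref{eq:scalar}, for each $s\ge0$ the value $\hat f(s)$ converges in probability to the positive root $f(s)$ of $1-f=sf(1-\tau_0+\tau_0f)$. By a diagonal argument, we can choose realizations of the masks that satisfy \eqref{eq:bad} and along which $\hat f(s)\to f(s)$ for every rational $s\ge0$.

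For these realizations, \eqref{eq:bad} and the boundedness of $\hat f(0)$ show that the functions $\hat f$ are eventually analytic and uniformly bounded on each compact subset of the disc $|s|<(1+\varepsilon)(1+\sqrt{\tau_0})^{-2}$. By Vitali's theorem, $f$ extends analytically to this disc. Its quadratic equation persists there, and can be written as
\[
\big(2s\tau_0f(s)+1+s(1-\tau_0)\big)^2=\big(1+s(1+\sqrt{\tau_0})^2\big)\big(1+s(1-\sqrt{\tau_0})^2\big).
\]
Because $\tau_0>0$, the right-hand side has a simple zero at $s=-(1+\sqrt{\tau_0})^{-2}$, which lies in the disc. The square of an analytic function has no simple zeros. This contradiction completes the proof.
\end{IEEEproof}

\end{document}
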